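\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\mc}{m_{\mathrm{c}}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\ub}{\underline{\beta}}

\title{Reverse-KL Post-Training from Arbitrary Initialization:\\ Global Convergence and Sharp Bounds on Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

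\begin{document}
\maketitle

\begin{abstract}
\citet{bk} study forgetting in a two-mode Gaussian mixture. They show that reverse-KL training puts a small gradient on a correct old mean, and that gradient flow with this mean frozen converges if it starts near the optimum. We replace these pointwise and local guarantees by global ones, valid for every dimension, covariance, target weight and nonzero separation. With the old mean frozen, gradient flow converges to the target from \emph{every} initialization. With all parameters trained, no trajectory sends a mixture weight to zero, and almost every trajectory converges to the target density. For natural gradient we determine the basins exactly: the sign of one inner product at initialization decides whether the old component ends on the old mode or on the new one. For separated modes and a half-space of initializations, we bound the drift of the old mean and the loss of old mass uniformly in time, and we show that the exponent in the drift bound is sharp. Finally, in one dimension, natural gradient recovers a target with any number of modes from every initialization with at least as many distinct means.
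\end{abstract}

\section{Introduction}

A generative model that is post-trained on a new task should keep the abilities it already has. \citet{chen} found that reinforcement learning (RL) does this better than supervised fine-tuning (SFT), and explained the difference with a mixture of an ``old'' and a ``new'' mode. \citet{bk}, henceforth BK, turned this picture into theorems. Their target and learner are
\begin{equation}\label{eq:model}
p_\alpha=\alpha\,\cN(\mu_\oo,\Sigma)+(1-\alpha)\,\cN(\mu_\nn,\Sigma),
\qquad
q_\theta=\beta\,\cN(m_\oo,\Sigma)+(1-\beta)\,\cN(m_\nn,\Sigma),
\end{equation}
with separation $\delta=\norm{\mu_\nn-\mu_\oo}_{\Sigma^{-1}}$. They identify two ways to forget:
\begin{itemize}
\item[(i)] \emph{Mass forgetting}: the weight $\beta$ of the old component goes to zero.
\item[(ii)] \emph{Old-component drift}: the mean $m_\oo$ leaves $\mu_\oo$.
\end{itemize}
BK show that SFT on new data alone, modeled by forward KL, suffers from (i). Their main positive result concerns RL, modeled by the reverse divergence $L(\theta)=\KL(q_\theta\|p_\alpha)$, and has three parts. The true parameters minimize $L$ (their Theorem~2.2). At $m_\oo=\mu_\oo$, the gradient in $m_\oo$ is exponentially small in the squared separations (Theorem~2.3). If $m_\oo$ is frozen at $\mu_\oo$, gradient flow converges from a small neighborhood of the optimum (Theorem~2.4).

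These results leave the outcome of training open. The loss is not convex, and its sublevel sets need not be compact. A new task is rarely almost solved at the start. Moreover, a small gradient at one time does not control the displacement over all time. Since reverse KL is known for losing modes in variational inference, we ask:
\begin{center}
\emph{Does reverse-KL training reach the target from far away,\\ and how much does it forget on the way?}
\end{center}

Our main result, Theorem~\ref{thm:main}, answers the first question with no separation assumption. The flow of BK's Theorem~2.4 converges to the true parameters from every starting point. When $m_\oo$ is trained as well, every trajectory keeps $\beta$ bounded away from $0$ and $1$, and almost every trajectory converges to $p_\alpha$.

Theorem~\ref{thm:drift} addresses the second question. Suppose that the modes are well separated, that the update is isotropic in Mahalanobis coordinates, and that $m_\nn$ starts anywhere in a half-space slightly beyond the bisector of $\mu_\oo$ and $\mu_\nn$. Then the old mean moves by $O(e^{-\ud^2/8})$ over the whole run. Here $\ud$ is the smaller of $\delta$ and the initial separation of the learner along the axis of the target. The constant $1/8$ cannot be improved. Table~\ref{tab:summary} compares the guarantees.

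\begin{table}[t]
\centering\small
\def\arraystretch{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & \citet{bk} & This paper\\ \hline\hline
Stationary points & The target is one & All classified (Thm.~\ref{thm:landscape})\\ \hline
Flow, $m_\oo$ frozen & Converges locally & Every start (Thm.~\ref{thm:main}A)\\ \hline
Flow, $m_\oo$ trained & Not analyzed & Almost every start (Thm.~\ref{thm:main}B)\\ \hline
Old mass & Positive at the optimum & Bounded below on every path\\ \hline
Old mean & Gradient bound at $\mu_\oo$ & All-time bound (Thm.~\ref{thm:drift})\\ \hline
$K$ modes & Gradient bound & Convergence if $d=1$ (Thm.~\ref{thm:K})\\ \hline
\end{tabular}
\caption{Guarantees for reverse KL. The last row of the last column concerns natural gradient.}
\label{tab:summary}
\end{table}

\paragraph{Natural Gradient.}
For the natural-gradient flow we describe the exceptional initializations exactly (Theorem~\ref{thm:ng}). The description also shows that an exponentially small initial gradient on $m_\oo$ is compatible with a total drift of $\delta$. In one dimension, global convergence extends to any number of modes (Theorem~\ref{thm:K}).

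\subsection{Intuition via the Collapsed Case}

Take $\Sigma=I$, and let $V(m)=\KL(\cN(m,I)\|p_\alpha)$ be the loss of a single Gaussian. For a learner $q$, the marginal cost of placing mass at $y$ is
\[
F(y)=\E\log\frac{q(y+Z)}{p_\alpha(y+Z)},\qquad Z\sim\cN(0,I).
\]
A component gains weight when its cost is below the current loss.

\begin{lemma}[A Collapsed Learner Has the Highest Cost]\label{lem:collapsed}
Let $q=\cN(\mc,I)$, where $\nabla V(\mc)=0$. Then $F(y)\le V(\mc)$ for all $y$, with equality if and only if $\ip{\mu_\nn-\mu_\oo}{y-\mc}=0$.
\end{lemma}
\begin{proof}
The function $\log(q/p_\alpha)$ is an affine function minus a strictly convex function of $\ip{\mu_\nn-\mu_\oo}{y}$, and so is $F$. Also $F(y)=V(y)-\frac12\norm{y-\mc}^2$, so $F(\mc)=V(\mc)$ and $\nabla F(\mc)=0$.
\end{proof}

\begin{remark}[What Remains to Be Shown]
The lemma suggests that a nearly extinct component regains weight. However, the restoring force vanishes on a whole hyperplane, the light component slows down as it loses weight, and it might escape to infinity at no cost in loss. Most of our work goes into these three difficulties.
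\end{remark}

\subsection{Related Works}

The model is due to \citet{chen} and BK, and we start from BK's gradient identities. The same objective appears in variational inference. \citet{sol} study the two-mode flow with means constrained to a sphere. They find numerically that a vanishing weight recovers at moderate separation and becomes attractive at large separation, and they estimate the recovery time heuristically. \citet{fog} extend this analysis to annealing. Theorem~\ref{thm:main} shows that for unconstrained means and logit weights, a weight never tends to zero at any separation. \citet{huix} bound optimization and approximation errors for mixtures with fixed weights. \citet{tyurin} proves global results for the reverse Fisher divergence with fixed equal weights, assuming separation when the target has several modes.

Global results for the \emph{forward} divergence are better developed. \citet{xhm} showed that learning the weights helps EM for symmetric two-component mixtures. The closest result to ours is by \citet{bb}. For univariate mixtures with free weights, they prove that the population likelihood has no spurious local maxima and that EM converges from all distinct initial means. Our Lemma~\ref{lem:zeros} is the reverse-KL version of their zero-counting Proposition~3.1, with the same proof idea, and Theorem~\ref{thm:K} parallels their EM theorem. Their results do not cover reverse KL, gradient flow or $d>1$. The neutral hyperplane of Lemma~\ref{lem:collapsed} is a single point when $d=1$.

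The natural-gradient flow is the fixed-covariance, continuous-time form of the methods of \citet{lin} and \citet{lambert}; see \citet{yan} for its likelihood counterpart. We also use the inequalities and the finite-length argument of \citet{loj}, a form of the I-MMSE identity \citep{gsv}, and the standard argument for avoiding strict saddles \citep{lee,pp}.

\section{Global Dynamics of the Reverse-KL Objective}

All proofs for this section and the next are in Appendix~\ref{app:proofs}.

\subsection{Two-component Mixture Model and Training Dynamics}

Fix $d\ge1$, $\Sigma\succ0$, $\alpha\in(0,1)$ and $\delta>0$ in \eqref{eq:model}. Write $\beta=\sigma(\phi)=(1+e^{-\phi})^{-1}$, $\theta=(\phi,m_\oo,m_\nn)$ and $(w_\oo,w_\nn)=(\beta,1-\beta)$. We use the coordinates $y\mapsto\Sigma^{-1/2}(y-\mu_\oo)$. In these coordinates the covariance is $I$, the target means are $0$ and a vector $\Delta$ with $\norm\Delta=\delta$, and $\norm{\cdot}$ is the original Mahalanobis norm. Two parameters represent $p_\alpha$:
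\[
\theta^\star=(\phi^\star,0,\Delta),\qquad \theta^\dagger=(-\phi^\star,\Delta,0),\qquad \phi^\star=\log\frac{\alpha}{1-\alpha}.
\]

Euclidean gradient flow in the original coordinates becomes
\begin{equation}\label{eq:GF}
\dot\phi=-\partial_\phi L,\qquad \dot m_i=-A\nabla_{m_i}L\quad(i=\oo,\nn),\tag{GF}
\end{equation}
with $A=\Sigma^{-1}$. We allow any constant $A\succ0$, which also covers a separate learning rate or a fixed preconditioner for the means. The \emph{frozen flow} is \eqref{eq:GF} with $m_\oo\equiv0$; this is the flow in BK's Theorem~2.4. The natural-gradient flow for the joint law of the component label and the sample is
\begin{equation}\label{eq:NG}
\dot\phi=-\frac{\partial_\phi L}{\beta(1-\beta)},\qquad \dot m_i=-\frac{\nabla_{m_i}L}{w_i}.\tag{NG}
\end{equation}
All three flows exist for all $t\ge0$ (Lemma~\ref{lem:basic}). As above, $V(m)=\KL(\cN(m,I)\|p_\alpha)$. This function has finitely many critical points, and $\min V>0$.

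\subsection{Reverse KL Has No Spurious Local Minima}

\begin{theorem}[Classification of Stationary Points]\label{thm:landscape}
\textbf{(A)} The stationary points of $L$ are $\theta^\star$, $\theta^\dagger$, and the points $(\phi,\mc,\mc)$ with $\phi\in\R$ and $\nabla V(\mc)=0$. The Hessian is positive definite at $\theta^\star$ and $\theta^\dagger$, and it has a negative eigenvalue at all the others.

\smallskip\noindent\textbf{(B)} The only stationary point of $(\phi,m_\nn)\mapsto L(\phi,0,m_\nn)$ is $(\phi^\star,\Delta)$.
\end{theorem}

This does not yet imply convergence. Mass forgetting corresponds to $\phi\to-\infty$, and a classification of finite stationary points cannot exclude it.

\subsection{Gradient Flow Converges Globally and Avoids Mass Forgetting}

\begin{theorem}[Global Convergence of Reverse-KL Gradient Flow]\label{thm:main}
Let $d\ge1$, $A\succ0$, $\alpha\in(0,1)$ and $\delta>0$ be arbitrary.

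\smallskip\noindent\textbf{(A)} From every initialization, the frozen flow converges to $\theta^\star$.

\smallskip\noindent\textbf{(B)} From every initialization, \eqref{eq:GF} converges to a stationary point in $\R^{1+2d}$. In particular,
\[
0<\inf_{t\ge0}\beta(t)\le\sup_{t\ge0}\beta(t)<1.
\]
Outside a closed set of initializations of Lebesgue measure zero, the limit is $\theta^\star$ or $\theta^\dagger$.

\smallskip\noindent\textbf{(C)} Let $\mu_\star>0$ be the smallest eigenvalue of the Hessian at $\theta^\star$ with respect to the trained parameters among $(\phi,A^{-1/2}m_\oo,A^{-1/2}m_\nn)$. Whenever the limit is $\theta^\star$ or $\theta^\dagger$, there is a constant $C$, depending on the trajectory, such that $L(\theta(t))\le Ce^{-2\mu_\star t}$ for all $t\ge0$.
\end{theorem}

Part (A) removes both locality hypotheses of BK's Theorem~2.4, on the initial distance and on the initial loss. In that setting $\mu_\star$ is their constant. Part (B) also releases the old mean, and shows that mass forgetting does not occur even on the exceptional trajectories. Part (C) is a routine linearization. We do not bound $C$, so a long plateau before the exponential phase is possible.

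The proof of (B) divides time into two sets. At times when the gradient is large compared with a power of the excess loss, the trajectory has finite total length. At the remaining times, any change in the logit is paid for by a proportional contraction of the means. The logit therefore has finite total variation.

\subsection{Natural Gradient Has Explicit Basins of Attraction}

\begin{theorem}[Exact Basins]\label{thm:ng}
Run \eqref{eq:NG} from any initialization, and put $x_0=\ip{\Delta}{m_\nn(0)-m_\oo(0)}$.
\begin{enumerate}
\item If $x_0>0$, then $\theta(t)\to\theta^\star$ exponentially fast.
\item If $x_0<0$, then $\theta(t)\to\theta^\dagger$ exponentially fast.
\item If $x_0=0$, then $L(\theta(t))\ge\min V>0$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{remark}[A Small Gradient Does Not Imply a Small Drift]
Start from $\beta=\alpha$, $m_\oo=0$ and $m_\nn=-\Delta$. By BK's Theorem~2.3, the gradient in $m_\oo$ is exponentially small in $\delta^2$. Yet $m_\oo(t)\to\Delta$. The target density is recovered, but the old component ends on the new mode. A bound on the total drift must therefore use more than the initial separations.
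\end{remark}

\subsection{Old-Component Drift over the Whole Trajectory}

BK control misassignment through the Bhattacharyya coefficient. The following estimate gains a factor of the separation. Asymptotics of this kind are standard; compare \citet{fog}.

\begin{lemma}[Sharp Leakage Bound]\label{lem:overlap}
For $\xi\sim\cN(0,1)$, $c\in\R$ and $u>0$,
\[
u\,\E\,\sigma\big(c-\tfrac12u^2+u\xi\big)\le\sqrt{\pi/2}\;e^{c/2-u^2/8}.
\]
The ratio of the two sides tends to $1$ as $u\to\infty$, uniformly for bounded $c$.
\end{lemma}

\begin{theorem}[Uniform-in-Time Retention]\label{thm:drift}
Run \eqref{eq:NG}, or \eqref{eq:GF} with $A$ a fixed multiple of $I$, from $m_\oo(0)=0$ and $\beta(0)=\beta_0$. Put
\[
\ud=\min\Big\{\delta,\ \frac{\ip{\Delta}{m_\nn(0)}}{\delta}\Big\},\qquad
\ub=\min\{\alpha,\beta_0\},\qquad
\varepsilon=5\,\ub^{-1/2}e^{-\ud^2/8}.
\]

\noindent\textbf{(A)} There is $\delta_\alpha\ge2$, depending only on $\alpha$, with the following property. If $\delta\ge\delta_\alpha$, $\ud\ge\delta/2+1$ and $\varepsilon<1/\delta$, then $\theta(t)\to\theta^\star$ and
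\[
\norm{m_\oo(t)}\le\varepsilon,\qquad \beta(t)\ge\min\{\beta_0,\alpha e^{-\varepsilon}\}\qquad\text{for all }t\ge0.
\]

\noindent\textbf{(B)} Fix $\alpha$, $\beta_0$ and $\tau>\frac12$ with $\tau\ne1$, and let $m_\nn(0)=\tau\Delta$. There is $c>0$ such that $\sup_t\norm{m_\oo(t)}\ge c\,\delta^{-2}e^{-\ud^2/8}$ for all large $\delta$. Hence
\[
\lim_{\delta\to\infty}\frac1{\delta^2}\log\sup_{t\ge0}\norm{m_\oo(t)}=-\frac{\min\{\tau,1\}^2}{8}.
\]
\end{theorem}

The bounds in (A) do not depend on the dimension, the training time, or the distance from $m_\nn(0)$ to $\mu_\nn$, which may be arbitrarily large. The restriction on $A$ covers Euclidean gradient flow for isotropic $\Sigma$, and the flow preconditioned by $\Sigma$ in general. Part (B) shows that when the new component starts short of its goal, the initial separation of the learner determines the drift.

\section{Finite $K$-mode Mixtures}

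Now let $d=1$, $p=\sum_{k=1}^K\alpha_k\cN(\mu_k,1)$ with $\mu_1<\dots<\mu_K$ and $\alpha_k>0$, and $q=\sum_{i=1}^nw_i\cN(m_i,1)$. With $L=\KL(q\|p)$ and $F(y)=\E\log(q/p)(y+Z)$, the natural-gradient flow is
\begin{equation}\label{eq:NGK}
\frac{d}{dt}\log w_i=L-F(m_i),\qquad \dot m_i=-\nabla F(m_i).
\end{equation}
For two components, in any dimension, these equations agree with \eqref{eq:NG}.

\begin{theorem}[Global Convergence with Many Modes]\label{thm:K}
Let $n\ge K$. From every initialization with positive weights and pairwise distinct means, the flow \eqref{eq:NGK} satisfies $\KL(q_t\|p)\to0$.
\end{theorem}

No separation and no spare components are needed. Every mode of the target is eventually recovered with its correct mass, even if all components start near a single mode.

\section{Conclusion}

In the two-mode model, the retention properties of reverse KL hold globally. A weight cannot vanish along gradient flow, almost every run recovers the target, and on a half-space of initializations the old component is protected at all times with a sharp exponent.

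Our results concern population flows and a well-specified learner. We have not bounded the time needed to reach the exponential phase, identified the null set in Theorem~\ref{thm:main}(B), or treated three or more modes in dimension $d\ge2$. Finite batches are a further open case, because a very light component may receive no samples.

\begin{thebibliography}{99}\small
\bibitem[Balanov and Bendory(2026)]{bb} A.~Balanov and T.~Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.
\bibitem[Balasubramanian and Kasiviswanathan(2026)]{bk} K.~Balasubramanian and S.~P. Kasiviswanathan. A quantitative characterization of forgetting in post-training. arXiv:2603.12163, 2026.
\bibitem[Chen et~al.(2025)]{chen} H.~Chen, N.~Razin, K.~Narasimhan, and D.~Chen. Retaining by doing: The role of on-policy data in mitigating forgetting. arXiv:2510.18874, 2025.
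\bibitem[Fogliani et~al.(2026)]{fog} L.~Fogliani, B.~Loureiro, and M.~Gabri\'e. Annealing in variational inference mitigates mode collapse: A theoretical study on Gaussian mixtures. arXiv:2602.12923, 2026.
\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.
\bibitem[Huix et~al.(2024)]{huix} T.~Huix, A.~Korba, A.~Durmus, and E.~Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012, 2024.
\bibitem[Karlin(1968)]{karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem[Lambert et~al.(2022)]{lambert} M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel, and P.~Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902, 2022.
\bibitem[Lee et~al.(2016)]{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
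\bibitem[Lin et~al.(2019)]{lin} W.~Lin, M.~E. Khan, and M.~Schmidt. Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. In \emph{ICML}, 2019.
\bibitem[{\L}ojasiewicz(1965)]{loj} S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.
\bibitem[Panageas and Piliouras(2017)]{pp} I.~Panageas and G.~Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. In \emph{ITCS}, 2017.
\bibitem[Shub(1987)]{shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem[Soletskyi et~al.(2024)]{sol} R.~Soletskyi, M.~Gabri\'e, and B.~Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
\bibitem[Tyurin(2026)]{tyurin} A.~Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
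\bibitem[Xu et~al.(2018)]{xhm} J.~Xu, D.~Hsu, and A.~Maleki. Benefits of over-parameterization with EM. In \emph{NeurIPS}, 2018.
\bibitem[Yan et~al.(2023)]{yan} Y.~Yan, K.~Wang, and P.~Rigollet. Learning Gaussian mixtures using the Wasserstein--Fisher--Rao gradient flow. arXiv:2301.01766, 2023.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Auxiliary Results}

\subsection{General Mixtures}

Let $\gamma$ be the standard Gaussian density on $\R^d$, and let $\gamma_m=\gamma(\cdot-m)$. For finite mixtures $q=\sum_{i=1}^nw_i\gamma_{m_i}$ and $p=\sum_k\alpha_k\gamma_{\mu_k}$, put
\[
H(y)=\E\log\frac q\gamma(y+Z),\qquad G(y)=\E\log\frac p\gamma(y+Z),\qquad F=H-G,\qquad g_i=\nabla F(m_i).
\]
Then $V(m)=\KL(\gamma_m\|p)=\frac12\norm m^2-G(m)$. Both $H$ and $G$ are averages of log-sum-exp functions, so they are convex. With responsibilities $r_j=w_j\gamma_{m_j}/q$, we have $\nabla H(y)=\sum_j\E\, r_j(y+Z)\,m_j$, and likewise for $G$. Write
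\[
B(y,m)=G(y)-G(m)-\ip{\nabla G(m)}{y-m}\ge0.
\]
The loss $L=\sum_iw_iF(m_i)$ is smooth in the means and positive weights. As in BK, its variation is $\int\dot q\log(q/p)$. Hence $\nabla_{m_i}L=w_ig_i$, and for two components $\partial_\phi L=w_\oo w_\nn(F(m_\oo)-F(m_\nn))$. Each of our flows is a gradient flow for a smooth metric, so $L$ is nonincreasing and every finite limit point is stationary.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] All our flows exist for $t\ge0$, and $\sum_iw_i\norm{m_i}^2$ is bounded along them.
\item[(ii)] Write $F_\nu$ for the function $F$ of the mixing measure $\nu=\sum_iw_i\delta_{m_i}$. If $\nu_k\to\nu$ weakly with bounded second moments, then $F_{\nu_k}\to F_\nu$ locally uniformly, with all derivatives.
\item[(iii)] Let $\mathcal C$ be closed and convex, and let $y_i$ be the projection of $m_i$ onto $\mathcal C$. Under \eqref{eq:NGK}, in any dimension, the nonpositive function $W_i=\log w_i-\frac12\norm{m_i-y_i}^2$ satisfies
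\[
\dot W_i\ge L-F(y_i)-B(y_i,m_i).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\norm{\nabla F}\le\max_j\norm{m_j}+\max_k\norm{\mu_k}$ everywhere. So the means grow at most exponentially, and the differences $F(m_i)-F(m_j)$ that drive the logits are bounded on bounded time intervals. Since $q\ge w_i\gamma_{m_i}$, we have $F(m_i)\ge V(m_i)+\log w_i$. Thus $L\ge\sum_iw_iV(m_i)-\log n$. Finally, $V(m)\ge\frac14\norm m^2-C$ because $G$ is Lipschitz.

(ii) The densities $q_k$ converge pointwise and are uniformly bounded. Jensen's inequality gives $\log q_k(y)\ge-C(1+\norm y^2)$. Apply dominated convergence to $F_{\nu_k}=\gamma*\log(q_k/p)$, with the derivatives placed on $\gamma$.

(iii) We have $\dot W_i=L-F(m_i)-\ip{g_i}{y_i-m_i}$. Convexity of $H$ gives $F(m_i)+\ip{g_i}{y_i-m_i}\le F(y_i)+B(y_i,m_i)$.
\end{proof}

We use two classical facts \citep{karlin}, stated in this form as Lemmas~3.2 and~3.3 of \citet{bb}. First, a nonzero sum $\sum_jc_je^{\lambda_jy}$ with increasing $\lambda_j$ has no more real zeros than $(c_j)$ has sign changes. Second, if $f\not\equiv0$ is continuous on $\R$, grows at most exponentially and has $k$ sign changes, then $\gamma*f$ has at most $k$ real zeros, counted with multiplicity. For $d=1$ we have $F-\ell=\gamma*\log(q/(e^\ell p))$, and $(q-e^\ell p)/\gamma$ is an exponential sum. Therefore, when $\ell>0$,
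\begin{equation}\label{eq:VD}
\#\{\text{zeros of }F-\ell\text{, with multiplicity}\}\le\#\Big\{\text{sign changes of }\textstyle\sum_iw_i\delta_{m_i}-e^\ell\sum_k\alpha_k\delta_{\mu_k}\Big\}.
\end{equation}

\begin{lemma}[Zero Counting, after \citealp{bb}]\label{lem:zeros}
Let $d=1$. Suppose that $\nu$ has $k$ atoms, that the target has means $\mu_1<\dots<\mu_K$, and that $F_\nu=\ell>0$ and $F_\nu'=0$ at every atom of $\nu$. Then $k<K$, the atoms lie in $(\mu_1,\mu_K)$, $F_\nu''<0$ at the atoms, $F_\nu<\ell$ elsewhere, and $F_\nu(y)\to-\infty$ as $|y|\to\infty$.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:VD} is at least $2k$. The signed measure has at most $k$ positive atoms and at most $k+K$ atoms in all, so the right side is at most $\min\{2k,k+K-1\}$. Hence $k<K$, and both sides equal $2k$. The signed measure thus has $k$ positive atoms, each with a negative atom on either side. This places the atoms of $\nu$ in $(\mu_1,\mu_K)$. Since $H'$ lies between the extreme atoms, while $G'(-\infty)=\mu_1$ and $G'(\infty)=\mu_K$, we get $F_\nu(\pm\infty)=-\infty$. Finally, the atoms are the only zeros of $F_\nu-\ell$, and each is exactly double. The remaining claims follow.
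\end{proof}

\subsection{Two Components}

For the target $p_\alpha$ we have $G(y)=h(\ip\Delta y)$, where, with $\xi\sim\cN(0,1)$,
\[
h(x)=\E\log\big(\alpha+(1-\alpha)e^{x-\delta^2/2+\delta\xi}\big),\qquad
h'(x)=\E\,\sigma\big(x-\phi^\star-\tfrac12\delta^2+\delta\xi\big).
\]
The function $h$ is real analytic, being a Gaussian convolution. Its derivative increases from $0$ to $1$ with exponential tails, and $h''>0$. Also $|h'''|\le h''$, because $|\sigma''|\le\sigma'$. The critical points of $V$ are the points $\lambda\Delta$ with $\lambda=h'(\lambda\delta^2)\in(0,1)$. By analyticity there are finitely many. Moreover $\min V>0$, since $V$ is coercive and $p_\alpha$ is not one of the $\gamma_m$. If $\mc$ is critical, then $\mc=\nabla G(\mc)$, and Lemma~\ref{lem:collapsed} takes the form
\begin{equation}\label{eq:Fc}
F_{\delta_{\mc}}(y)=V(\mc)-B(y,\mc).
\end{equation}

Label the learner's components $1$ and $2$, in either order, and define
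\begin{gather*}
v=m_1-m_2,\qquad \omega=w_1w_2,\qquad \chi=\sqrt\omega\,\norm v,\qquad \eta=\omega\norm v,\\
x_i=\ip\Delta{m_i},\qquad x=x_1-x_2,\qquad s=h'(x_1)-h'(x_2),\\
\rho_i=\E\,r_1(m_i+Z),\qquad\rho=\rho_1-\rho_2,\qquad \bar m=\sum_iw_im_i,\qquad \bar g=\sum_iw_ig_i,\\
J=\KL(q\|\gamma_{\bar m}),\qquad \Gamma=\sum_iw_iG(m_i)-G(\bar m)=\sum_iw_iB(m_i,\bar m).
\end{gather*}
By Lemma~\ref{lem:basic}(i), $\bar m$ and $\chi$ are bounded along the flows. From $w_1\rho_1+w_2\rho_2=w_1$ we get $\rho_1=w_1+w_2\rho$ and $\rho_2=w_1(1-\rho)$. The formulas for $\nabla H$ and $\nabla G$ give
\begin{equation}\label{eq:g}
g_i=m_2+\rho_iv-h'(x_i)\Delta,\qquad g_1-g_2=\rho v-s\Delta.
\end{equation}

\begin{lemma}\label{lem:two}
The following hold.
\begin{gather}
\frac{\chi^2}{1+\chi^2}\le\rho\le\min\big\{1,\ 2\omega(e^{\norm v^2}-1)\big\},\label{eq:rho}\\
L=V(\bar m)+J-\Gamma,\qquad 0\le J\le\tfrac12\rho\chi^2,\qquad 0\le\Gamma\le2\delta\eta,\label{eq:dec}\\
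\norm{\bar g-\nabla V(\bar m)}\le\delta\Gamma,\qquad
\big|F(m_1)-F(m_2)-\ip{\bar g}v\big|\le\rho\norm v^2+sx.\label{eq:gbar}
\end{gather}
\end{lemma}
\begin{proof}
Let $U\sim\mathrm{Bernoulli}(w_1)$ be independent of $\xi$, and put $Y_u=uU+\xi$. Define $\varrho(u)=\mathrm{Var}(\E[U|Y_u])/\omega$. Projecting onto $v$ and computing the covariance of $U$ with its posterior mean shows that $\rho=\varrho(\norm v)\le1$. The function $\varrho$ is nondecreasing, since for $u'<u$ one can simulate $Y_{u'}$ by scaling $Y_u$ and adding independent noise. Comparison with the best linear predictor gives $\varrho(u)\ge\omega u^2/(1+\omega u^2)$. Also $r_1-w_1=\omega(\gamma_{m_1}-\gamma_{m_2})/q$, so $\rho=\omega\int(\gamma_{m_1}-\gamma_{m_2})^2/q$. Bounding $q$ below by half the density of its heavier component completes \eqref{eq:rho}.

The identity in \eqref{eq:dec} follows from $L=\KL(q\|\gamma)-\sum_iw_iG(m_i)$ and $\KL(q\|\gamma)=J+\frac12\norm{\bar m}^2$. To bound $J$, translate so that $\bar m=0$, and write $m_1=w_2ue$ and $m_2=-w_1ue$ with $\norm e=1$. The gradient formula with target $\gamma$ gives
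\[
\frac{dJ}{du}=\omega\ip{\nabla H(m_1)-\nabla H(m_2)}{e}=\omega\varrho(u)u.
\]
Integrating and using the monotonicity of $\varrho$ gives $J\le\frac12\rho\chi^2$. The bounds on $\Gamma$ hold because $G$ is convex and $\delta$-Lipschitz.

By \eqref{eq:g}, $\nabla V(\bar m)-\bar g=\big(\sum_iw_ih'(x_i)-h'(\ip\Delta{\bar m})\big)\Delta$. Both $h+h'$ and $h-h'$ are convex, so the scalar factor is at most $\Gamma$ in absolute value. Finally, along the segment from $m_2$ to $m_1$, the functions $\ip{\nabla H}v$ and $\ip{\nabla G}v$ are monotone, with increments $\rho\norm v^2$ and $sx$. Both $F(m_1)-F(m_2)$ and $\ip{\bar g}v$ are averages of their difference on this segment. This proves \eqref{eq:gbar}.
\end{proof}

\section{Proofs}\label{app:proofs}

We write $a\lesssim b$ when $a\le Cb$ with $C$ independent of time, and $a\asymp b$ when $a\lesssim b\lesssim a$.

\subsection{Proof of Theorem~\ref{thm:landscape}}

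\begin{proof}
\textbf{(A)} Stationarity means that $g_1=g_2=0$ and $F(m_1)=F(m_2)=L$. Suppose $v\ne0$. Then $\rho>0$, and \eqref{eq:g} shows first that $v$, and then that $m_2$, is a multiple of $\Delta$. So $q/p_\alpha$ depends only on the coordinate along $\Delta$, and the problem is one-dimensional. If $L>0$, Lemma~\ref{lem:zeros} with $k=K=2$ gives a contradiction. Hence $q=p_\alpha$. Since Gaussian translates are linearly independent, $\theta\in\{\theta^\star,\theta^\dagger\}$.

If $m_1=m_2=m$, then $g_1=g_2=\nabla V(m)$, so the point is stationary exactly when $\nabla V(m)=0$. Perturb it to $m_1=m+w_2u\Delta$ and $m_2=m-w_1u\Delta$. Then $\bar m$ is unchanged, $J=O(u^4)$ by Lemma~\ref{lem:two}, and $\Gamma=\frac12\omega\delta^4h''(\ip\Delta m)u^2+o(u^2)$. By \eqref{eq:dec}, this is a direction of negative curvature.

At $\theta^\star$ the Hessian is the Fisher information. A null vector $(c,a,b)$ must satisfy
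\[
c\,\alpha(1-\alpha)(\gamma_0-\gamma_\Delta)+\alpha\ip ay\gamma_0+(1-\alpha)\ip b{y-\Delta}\gamma_\Delta\equiv0.
\]
An identity $P(y)+Q(y)e^{\ip\Delta y}\equiv0$ with affine $P$ and $Q$ forces $P=Q=0$. Thus $(c,a,b)=0$. The point $\theta^\dagger$ is symmetric.

\textbf{(B)} Label the new component $1$, so that $m_2=0$. The equation $g_1=0$ reads $\rho_1m_\nn=h'(x_1)\Delta$. Hence $m_\nn$ is a positive multiple of $\Delta$, and the problem is again one-dimensional. The function $F-L$ vanishes at $0$ and has a zero of order at least two at $m_\nn$. The signed measure in \eqref{eq:VD} has at most three atoms, hence at most two sign changes. So $L>0$ is impossible, and $\theta=\theta^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:landscape}, $\theta^\star$ and $\theta^\dagger$ are nondegenerate minima. A trajectory that has one of them as a limit point therefore converges to it exponentially fast. We first describe the other trajectories.

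\begin{lemma}[Dichotomy]\label{lem:dich}
Suppose that a trajectory of \eqref{eq:GF} or \eqref{eq:NG} converges to neither $\theta^\star$ nor $\theta^\dagger$. Then $\eta\to0$ and $\Gamma\to0$. Both $\bar m$ and the mean of the currently heavier component converge to a critical point $\mc$ of $V$. Moreover, $L(\theta(t))\ge V(\mc)$ for all $t$.
\end{lemma}
\begin{proof}
Suppose $\eta=\sqrt\omega\,\chi\ge c>0$ along a sequence $t_k\to\infty$. Then $\omega$ is bounded below, so $\theta(t_k)$ is bounded by Lemma~\ref{lem:basic}(i). Any limit point is stationary and has $v\neq0$, so it is $\theta^\star$ or $\theta^\dagger$. This is excluded. Thus $\eta\to0$, and $\Gamma\to0$ by \eqref{eq:dec}.

For \eqref{eq:GF} we have $-\dot L\asymp\norm{\nabla L}^2\asymp\norm{\dot\theta}^2$. For \eqref{eq:NG} we have $-\dot L=\omega\dot\phi^2+\sum_iw_i\norm{g_i}^2$. Now $\dot{\bar m}=\sum_iw_i\dot m_i\pm\omega\dot\phi\,v$, and $\chi$ is bounded. In both cases, therefore, $\norm{\dot{\bar m}}^2+\norm{\bar g}^2\lesssim-\dot L$, which is integrable. Hence $\nabla V(\bar m(t))$ is uniformly continuous in $t$. By \eqref{eq:gbar} it differs by $o(1)$ from the square-integrable function $\bar g$, so it tends to $0$. Since $\bar m$ is bounded and $V$ has finitely many critical points, $\bar m$ converges to one of them. The heavier mean is within $2\eta$ of $\bar m$. Finally, $L$ is nonincreasing and $L\ge V(\bar m)-\Gamma\to V(\mc)$.
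\end{proof}

\begin{proof}[Proof of Part (B)]
Consider a trajectory of \eqref{eq:GF} as in Lemma~\ref{lem:dich}. We show that $\phi$ has a finite limit. Since $\eta\to0$, this will give $v\to0$, and hence convergence to a point $(\phi_\infty,\mc,\mc)$. At each time, label the lighter component $1$. Put $N=\norm{\nabla L}$ and $\cE=L-V(\mc)\ge0$. If $\cE$ ever vanishes, the trajectory is stationary from then on, so assume $\cE>0$. Since $\nabla_{m_i}L=w_ig_i$,
\begin{equation}\label{eq:N}
\norm{\bar g}+\omega\norm{g_1-g_2}\lesssim N,\qquad \norm{\nabla V(\bar m)}\lesssim N+\Gamma.
\end{equation}

\emph{Step 1: two kinds of time.} The function $V$ is analytic, and $\mc$ is an isolated critical point. By the gradient and distance inequalities of \citet{loj}, there is $\epsilon>0$ such that, near $\mc$,
\begin{equation}\label{eq:loj}
|V(m)-V(\mc)|\lesssim\norm{\nabla V(m)}^{1+\epsilon},\qquad \norm{m-\mc}\lesssim\norm{\nabla V(m)}^{\epsilon}.
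\end{equation}
Fix $\kappa\in[\frac78,1)$ with $\kappa(1+\epsilon)>1$. Call a time \emph{fast} if $N\ge\cE^\kappa$, and \emph{slow} otherwise. At fast times $N\le N^2\cE^{-\kappa}\lesssim-\frac d{dt}\cE^{1-\kappa}$. Since $\cE$ is nonincreasing,
\begin{equation}\label{eq:fast}
\int_{\text{fast}}\norm{\dot\theta}\,dt<\infty.
\end{equation}
At slow times $t\to\infty$, we combine \eqref{eq:N} and \eqref{eq:loj} with $\nabla V(\bar m)\to0$ and $\Gamma\to0$ to get
\[
|V(\bar m)-V(\mc)|=o\big(\norm{\nabla V(\bar m)}^{1/\kappa}\big)=o\big(N^{1/\kappa}+\Gamma^{1/\kappa}\big)=o(\cE+\Gamma).
\]
By \eqref{eq:dec}, $\cE+\Gamma=J+V(\bar m)-V(\mc)$. Thus, at late slow times,
\begin{equation}\label{eq:slow}
\Gamma\le\big(\tfrac12+o(1)\big)\rho\chi^2,\qquad N\lesssim(\rho\chi^2)^\kappa.
\end{equation}

\emph{Step 2: the means are bounded.} Let $x_{\mathrm c}=\ip\Delta{\mc}$. Choose $M>|x_{\mathrm c}|$ so large that
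\[
1-h'(x_{\mathrm c})<\tfrac54\big(h'(M)-h'(x_{\mathrm c})\big),\qquad h'(x_{\mathrm c})<\tfrac54\big(h'(x_{\mathrm c})-h'(-M)\big).
\]
Let $\mathcal S$ be the segment $\{\lambda A\Delta/\ip\Delta{A\Delta}:|\lambda|\le M\}$, and let $D(m)$ be the distance from $m$ to $\mathcal S$ in the norm $\norm\cdot_{A^{-1}}$. The point $y\in\mathcal S$ nearest to $m_1$ has $\ip\Delta y$ equal to $x_1$ clipped to $[-M,M]$. Moreover,
\[
\tfrac d{dt}\tfrac12D(m_1)^2=-w_1\ip{g_1}{m_1-y}.
\]
We claim that at all late times
\begin{equation}\label{eq:clip}
s\,\ip\Delta{m_1-y}\le\tfrac54B(m_1,\bar m)\le\tfrac54\,\Gamma/w_1.
\end{equation}
The left side is zero if $|x_1|\le M$. If $x_1>M$, it is at most $(1-h'(x_2))(x_1-M)$, whereas $B(m_1,\bar m)\ge\big(h'(M)-h'(\ip\Delta{\bar m})\big)(x_1-M)$. Both $x_2$ and $\ip\Delta{\bar m}$ tend to $x_{\mathrm c}$, so \eqref{eq:clip} follows from the choice of $M$. The case $x_1<-M$ is symmetric.

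Since $m_2$ and $y$ are bounded, we can fix $R>\sup_t\norm{m_2}$ such that $\norm{m_1}\ge R$ implies
\[
\norm v\ge1,\qquad\norm{m_1-y}\le2\norm v,\qquad\ip v{m_1-y}\ge\tfrac34\norm v^2.
\]
Consider late slow times with $\norm{m_1}\ge R$. There $\omega\le\eta\to0$. By \eqref{eq:rho}, $\chi^2\lesssim\rho$, and $\rho\chi^2$ is bounded. So \eqref{eq:N} and \eqref{eq:slow} give
\[
\norm{\bar g}\lesssim(\rho\chi^2)^{3/4}\lesssim\rho\chi=\sqrt\omega\,\rho\norm v=o(\rho\norm v).
\]
Now $g_1=\bar g+w_2(\rho v-s\Delta)$. Using \eqref{eq:slow} and \eqref{eq:clip}, we obtain
\[
\ip{g_1}{m_1-y}\ge w_2\big(\tfrac34-\tfrac58-o(1)\big)\rho\norm v^2\ge0.
\]
A mean of norm at least $R$ must belong to the lighter component. Hence, for each $i\in\{\oo,\nn\}$, at late times with $\norm{m_i}\ge R$ the Lipschitz function $D(m_i)$ can increase only if the time is fast. By \eqref{eq:fast}, both means are bounded.

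\emph{Step 3: the logit has finite variation.} With bounded means, we have $\chi^2=\eta\norm v\to0$ and $|x|\lesssim|s|$. Also $\rho\asymp\chi^2$ by \eqref{eq:rho}. At late slow times, \eqref{eq:slow} gives $\Gamma\lesssim\chi^4$ and $N\lesssim\chi^{4\kappa}\le\chi^{7/2}$. By \eqref{eq:g} and \eqref{eq:N}, $\omega|s|\lesssim N+\omega\rho\norm v$. Therefore
\[
\omega sx\lesssim\omega s^2\lesssim N^2/\omega+\rho^2\chi^2\lesssim\chi^5\norm v^2+\chi^6=o(\chi^4).
\]
By \eqref{eq:N} and \eqref{eq:loj},
\[
|\ip{\bar g}{\bar m-\mc}|\lesssim(N+\Gamma)^{1+\epsilon}\lesssim\chi^{4\kappa(1+\epsilon)}=o(\chi^4).
\]
Let $\Psi=\frac12\sum_i\norm{m_i-\mc}^2_{A^{-1}}$. At late slow times,
\[
-\dot\Psi=\sum_iw_i\ip{g_i}{m_i-\mc}=\ip{\bar g}{\bar m-\mc}+\rho\chi^2-\omega sx\gtrsim\chi^4.
\]
At the same times, \eqref{eq:gbar} gives
\[
|\dot\phi|=\omega|F(m_1)-F(m_2)|\le\chi\norm{\bar g}+\rho\chi^2+\omega sx\lesssim\chi^4.
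\]
Thus $|\dot\phi|\lesssim-\dot\Psi$ at slow times after some time $T$. At fast times, $|\dot\phi|+|\dot\Psi|\lesssim\norm{\dot\theta}$. Since $\Psi\ge0$, \eqref{eq:fast} yields
\[
\int_T^\infty|\dot\phi|\,dt\lesssim\Psi(T)+\int_{\text{fast}}\norm{\dot\theta}\,dt<\infty.
\]
So every trajectory converges to a stationary point.

\emph{Step 4: saddles attract a null set.} The time-one map of \eqref{eq:GF} is a smooth local diffeomorphism. At each point $(\phi,\mc,\mc)$, its derivative has an eigenvalue larger than $1$, by Theorem~\ref{thm:landscape}. The center-stable manifold theorem \citep[Theorem~III.7]{shub} gives a neighborhood of this point such that the points whose forward orbits stay in it lie on a $C^1$ submanifold of positive codimension. Countably many such neighborhoods cover the saddles. A trajectory converging to a saddle eventually stays in one of them. Its starting point therefore lies in a countable union of preimages of null sets under local diffeomorphisms, and this union is null. The exceptional set is closed because the basins of $\theta^\star$ and $\theta^\dagger$ are open.
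\end{proof}

\begin{proof}[Proof of Part (A)]
If $|\phi(t)|\not\to\infty$, Lemma~\ref{lem:basic}(i) gives a finite limit point. It is $\theta^\star$ by Theorem~\ref{thm:landscape}(B), and we are done. It remains to exclude two cases.

\emph{Case $\beta\to0$.} Label the old component $1$. By Lemma~\ref{lem:basic}(i), $m_\nn$ is bounded, and so is $\dot m_\nn$. Since $\rho_2\le w_1$, we have $g_2=\nabla V(m_\nn)+o(1)$. Dissipation of the loss gives $\int\norm{g_2}^2dt<\infty$. As in Lemma~\ref{lem:dich}, $m_\nn$ converges to a critical point $\mc$, which satisfies $\ip\Delta{\mc}>0$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:Fc}, $F(0)-F(m_\nn)\to-B(0,\mc)<0$. So $\dot\phi>0$ eventually, a contradiction.

\emph{Case $\beta\to1$.} Label the new component $1$, so that $m_2=0$, $v=m_\nn$ and $w_1\to0$. Then $\eta=\sqrt\omega\,\chi\to0$, so $\bar m\to0$ and $\Gamma\to0$. By \eqref{eq:dec} and monotonicity of the loss, $L\ge V(0)$ at all times. Consequently
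\[
0\le L-V(0)=J+\tfrac12w_1^2\norm v^2-w_1\big(G(v)-G(0)\big)\le w_1\Big(\tfrac12\rho_1\norm v^2-G(v)+G(0)\Big).
\]
Put $M=\frac12\delta^2-\log(1-\alpha)$. Then $G(v)=h(x)\ge x-M$ and $G(0)=-V(0)\le0$. Hence $\frac12\rho_1\norm v^2\ge(x-M)_+$. Let $y=M\Delta/\delta^2$. Whenever $\norm v\ge2\norm y$,
\[
\tfrac d{dt}\tfrac12\norm{v-y}_{A^{-1}}^2=-w_1\Big(\rho_1\ip v{v-y}-h'(x)(x-M)\Big)\le0.
\]
So $v$ is bounded, and $\rho_1\to0$ by \eqref{eq:rho}. At late times,
\[
\dot x=w_1\big(h'(x)\ip\Delta{A\Delta}-\rho_1\ip\Delta{Av}\big)\gtrsim w_1.
\]
Since $x$ is bounded, $\int w_1\,dt<\infty$. But $|\dot\phi|\lesssim w_1$, so $\phi$ is bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Part (C)]
In the stated coordinates the flow is a Euclidean gradient flow. Its distance $r$ to the limit satisfies $\dot r\le-\mu_\star r+C_1r^2$ at late times. So $r$ decays exponentially and is integrable, and Gr\"onwall's inequality gives $r\lesssim e^{-\mu_\star t}$. Finally, $L\lesssim r^2$. The Hessians at $\theta^\star$ and $\theta^\dagger$ have the same spectrum, by symmetry.
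\end{proof}

\subsection{Proof of Theorem~\ref{thm:ng}}

\begin{proof}
By \eqref{eq:g}, $\dot v=-\rho v+s\Delta$. So the part of $v$ orthogonal to $\Delta$ has nonincreasing norm, and
\begin{equation}\label{eq:x}
\dot x=\Big(\delta^2\int_0^1h''(x_2+ux)\,du-\rho\Big)x.
\end{equation}
The sign of $x$ is therefore preserved. If $x_0=0$, then $\Gamma\equiv0$, and \eqref{eq:dec} gives $L\ge\min V$. If $x_0\neq0$, it suffices to prove convergence to $\theta^\star$ or $\theta^\dagger$, because the sign then determines which.

Suppose this fails, and apply Lemma~\ref{lem:dich}. Fix $R>0$. At late times with $|x|\le R$, both means lie in a fixed compact set, and $\rho\lesssim\chi^2=\eta\norm v\to0$. By \eqref{eq:x}, $\frac d{dt}\log|x|\ge c_R>0$ at these times. Since $R$ is arbitrary, $|x|\to\infty$. As $\eta\to0$, one fixed component, which we label $1$, has $w_1\to0$. The other has $m_2\to\mc$. Assume $x_1\to+\infty$; the case $x_1\to-\infty$ is symmetric.

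Apply Lemma~\ref{lem:basic}(iii) with $\mathcal C=\{y:\ip\Delta y\le R\}$. At late times $\ip\Delta{y_1}=R$, and $y_1$ is bounded because the orthogonal part of $v$ is. By Lemma~\ref{lem:basic}(ii), \eqref{eq:Fc} and $L\ge V(\mc)$,
\[
\dot W_1\ge B(y_1,\mc)-B(y_1,m_1)-o(1).
\]
Here $B(y_1,m_1)\le\int_0^\infty(1-h')<\infty$, while $B(y_1,\mc)$ depends only on $R$ and tends to infinity with $R$. For large $R$ we get $\dot W_1\ge1$ eventually. This contradicts $W_1\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlap}}

\begin{proof}
Writing out the density of $c-\frac12u^2+u\xi$ shows that the left side equals
\[
\frac{e^{c/2-u^2/8}}{\sqrt{2\pi}}\int_\R\frac{e^{-(z-c)^2/(2u^2)}}{2\cosh(z/2)}\,dz.
\]
The integral is at most $\pi$, and it tends to $\pi$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:drift}}

\begin{proof}
Both flows have the form $\dot m_i=-c_i(t)g_i$ and $\dot\phi=c_0(t)(F(m_\nn)-F(m_\oo))$, with positive scalars $c_i$ and $c_0$. Label the new component $1$, so that $v=m_\nn-m_\oo$. Let $a$ and $b$ be the coordinates of $m_\oo$ and $m_\nn$ along $\Delta/\delta$. By \eqref{eq:g},
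\begin{equation}\label{eq:force}
\dot m_\oo=c_\oo(f-m_\oo),\quad f=h'(\delta a)\Delta-\rho_2v,\qquad
\dot b=c_\nn\big(\delta h'(\delta b)-b+(1-\rho_1)(b-a)\big),
\end{equation}
where $\rho_2=\E\,\sigma(-\phi-\frac12\norm v^2+\norm v\xi)$.

\textbf{(A)} Choose $\delta_\alpha\ge2$ such that, for $\delta\ge\delta_\alpha$,
\begin{equation}\label{eq:barrier}
\delta h'(\delta z)>z\qquad\text{for all }z\in\big[\tfrac{\delta+1}2,\ \delta-\tfrac1\delta\big].
\end{equation}
This is possible for the following reason. The increasing function $h'(\delta z)=\E\,\sigma(\delta(z-\delta/2+\xi)-\phi^\star)$ tends to $\Pr(\xi>-\frac12)>0.6$ at $z=\frac{\delta+1}2$, which handles $z\le0.6\delta$. At $z=0.6\delta$ it is $1-e^{-\Omega(\delta^2)}>1-\delta^{-2}$, which handles the rest.

Suppose that $T$ is the first time at which one of the inequalities
\[
\norm{m_\oo}<1/\delta,\qquad b>\ud-1/\delta,\qquad\beta>\ub/2
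\]
fails. On $[0,T]$ we have $\norm v\ge b-a\ge\ud-2/\delta>0$. Hence $e^{-\norm v^2/8}\le e^{1/2-\ud^2/8}$, and also $e^{-\phi/2}\le(2/\ub)^{1/2}$. Applying Lemma~\ref{lem:overlap} to both terms of $f$ gives
\[
\norm f\le\sqrt{\pi e/2}\,\big(1+\sqrt2\big)\,\ub^{-1/2}e^{-\ud^2/8}\le\varepsilon.
\]
By \eqref{eq:force}, $\norm{m_\oo}\le\varepsilon<1/\delta$ on $[0,T]$. By \eqref{eq:force} and \eqref{eq:barrier}, $\dot b>0$ if $b=\ud-1/\delta$, so $b$ cannot reach this level from above.

For the weight, use $p_\alpha\ge\alpha\gamma$ and $\log(1+z)\le\sqrt z$ to get
\[
F(m_\oo)\le\log\frac\beta\alpha+\frac{\norm{m_\oo}^2}2+e^{-\phi/2-\norm v^2/8}
\le\log\frac\beta\alpha+\frac{\varepsilon^2}2+\frac{\sqrt{2e}}5\,\varepsilon<\log\frac\beta\alpha+\varepsilon.
\]
If $\beta\le\alpha e^{-\varepsilon}$, then $F(m_\oo)<0$. Since $\sum_iw_iF(m_i)=L\ge0$, it follows that $F(m_\nn)>0$ and $\dot\phi>0$. Therefore $\beta\ge\min\{\beta_0,\alpha e^{-\varepsilon}\}>\ub/2$ on $[0,T]$.

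So no inequality fails at $T$, and the bounds hold for all time. The flow converges, by Theorem~\ref{thm:main}(B) or Theorem~\ref{thm:ng}. The only stationary point with $b>a$ is $\theta^\star$.

\textbf{(B)} In this part the implied constants are also independent of $\delta$. Part (A) applies for large $\delta$, and both means stay on the line through $\Delta$. For $t\le\delta^{-2}$, \eqref{eq:force} gives $|\dot b|\lesssim\delta+|b|$, so $b=\tau\delta+O(1/\delta)$. Also $|\dot\phi|\le\norm v\sup\norm{\nabla F}\lesssim\delta^2$, so $\phi=O(1)$ and $c_\oo\asymp1$. By Lemma~\ref{lem:overlap}, throughout this interval,
\[
\delta h'(\delta a)\asymp e^{-\delta^2/8},\qquad \rho_2\norm v\asymp e^{-\tau^2\delta^2/8}.
\]
Since $\tau\ne1$, one of these dominates. So $f$ has a fixed direction, and $\norm f\gtrsim e^{-\ud^2/8}$. Integrating \eqref{eq:force} gives $\norm{m_\oo(\delta^{-2})}\gtrsim\delta^{-2}e^{-\ud^2/8}$. The limit follows from this bound and (A).
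\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}

\begin{proof}
Write $\nu_t=\sum_iw_i\delta_{m_i}$ and $F_t=F_{\nu_t}$. All means solve the same scalar equation $\dot m=-F_t'(m)$, so they remain distinct. Suppose that $\ell=\lim_tL(t)>0$. Let $\Omega$ be the set of weak limit points of $\nu_t$. By Lemma~\ref{lem:basic}(i), it is a nonempty compact set of probability measures with at most $n$ atoms.

\emph{Step 1: limit measures are stationary.} We have
\[
-\dot L=\sum_iw_i\big[F_t'(m_i)^2+(F_t(m_i)-L)^2\big].
\]
For bounded smooth $\psi$ with bounded derivative, Cauchy--Schwarz gives $|\frac d{dt}\int\psi\,d\nu_t|\lesssim(-\dot L)^{1/2}$. So if $t_k\to\infty$ and $\nu_{t_k}\to\nu$, then $\nu_{t_k+u_k}\to\nu$ for any $u_k\in[0,1]$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:frozenF}
F_{t_k+u}\to F_\nu\quad\text{in }C^2_{\mathrm{loc}},\text{ uniformly for }u\in[0,1].
\end{equation}
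Choose $u_k$ with $\dot L(t_k+u_k)\to0$. Along a subsequence, each atom of $\nu$ is the limit of a mean whose weight is bounded below. Hence $F_\nu=\ell$ and $F_\nu'=0$ at the atoms, and Lemma~\ref{lem:zeros} applies to every $\nu\in\Omega$.

\emph{Step 2: uniform bounds.} Let $b=\int_0^\infty(\mu_K-G')+\int_{-\infty}^0(G'-\mu_1)$. This is finite, because $G(y)\ge\mu_ky-\frac12\mu_k^2+\log\alpha_k$ for every $k$. For $\nu\in\Omega$ we have $\mu_1-G'\le F_\nu'\le\mu_K-G'$. So $F_\nu$ can increase by at most $b$ as one moves outward on either half-line. Each $F_\nu$ tends to $-\infty$ at both ends. A finite covering of $\Omega$ therefore gives one $R>0$ with
\begin{equation}\label{eq:R}
F_\nu(\pm R)<-b-2\qquad\text{for all }\nu\in\Omega.
\end{equation}

Next, there is $\epsilon\in(0,1)$ such that no $F_\nu$ with $\nu\in\Omega$ has a critical point in $[-R,R]$ with value in $[\ell-\epsilon,\ell)$. Otherwise, take such critical points $y_k\to y$, for measures $\nu_k\to\nu$, with values tending to $\ell$. Then $y$ is an atom of $\nu$. For large $k$, the function $F_{\nu_k}$ is strictly concave on a fixed interval around $y$, and this interval contains an atom of $\nu_k$. That atom is the only critical point in the interval, so it equals $y_k$. This gives $F_{\nu_k}(y_k)=\ell$, a contradiction.

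\emph{Step 3: every mean approaches the top level.} Let $y_i$ be the projection of $m_i$ onto $[-R,R]$, and put $a_i(t)=\ell-F_t(y_i(t))$. Since $F_\nu\le\ell$ on $\Omega$, we have $\liminf a_i\ge0$. We show that $a_i\to0$.

Suppose $\liminf a_i>0$. Apply Lemma~\ref{lem:basic}(iii) with $\mathcal C=[-R,R]$. When $|m_i|\le R$, it gives $\dot W_i\ge a_i$. When $|m_i|>R$, we have $B(y_i,m_i)\le b$, so $\dot W_i\ge1$ at late times by \eqref{eq:R}. Then $W_i\to\infty$, which is impossible.

Suppose instead that $0=\liminf a_i<\limsup a_i$. Fix $0<\epsilon'<\min\{\epsilon,\limsup a_i\}$. There are intervals $[t_k,t_k']$ with $t_k\to\infty$ on which $a_i\le\epsilon'$, such that $a_i(t_k)=\epsilon'$ and $a_i(t_k')\to0$. By \eqref{eq:R}, $|m_i|<R$ on these intervals. Pass to a subsequence with $\nu_{t_k}\to\nu$ and $m_i(t_k)\to z(0)$. By \eqref{eq:frozenF}, $m_i(t_k+u)$ converges uniformly on $[0,1]$ to the solution $z(u)$ of $\dot z=-F_\nu'(z)$. Since $F_\nu(z(0))=\ell-\epsilon'$ and $a_i(t_k')\to0$, the lengths $t_k'-t_k$ are bounded below. Hence $F_\nu(z(u))\ge\ell-\epsilon'$ for small $u>0$. But $F_\nu'(z(0))\ne0$ by Step~2, so $F_\nu(z(u))$ is strictly decreasing. This contradiction proves that $a_i\to0$.

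\emph{Step 4: the means cannot merge.} By Step~3 and \eqref{eq:R}, the means are bounded. Along any sequence of times tending to infinity on which $\nu_t$ and the means converge, each mean tends to a point where $F_\nu=\ell$, that is, to an atom of $\nu$. This has two consequences. First, $\nu$ has fewer than $K\le n$ atoms, so $\min_{i\ne j}|m_i-m_j|\to0$. Second, $F_\nu''<0$ at the atoms, so there are $r>0$ and $T$ such that $F_t''<0$ within distance $r$ of every mean for all $t\ge T$. Thus, if $t\ge T$ and $0<m_j-m_i<r$,
\[
\tfrac d{dt}(m_j-m_i)=F_t'(m_i)-F_t'(m_j)>0.
\]
The gaps are positive at time $T$, so they stay bounded away from zero. This contradicts the first consequence. Hence $\ell=0$.
\end{proof}

\end{document}
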